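# On the Exact Sample Complexity of Subspace Learning: A Distribution-Free Marchenko–Pastur Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning rates for the span of a sample, and for kernel PCA, are usually expressed through the covariance spectrum. Yet two distributions with the same covariance can be learned at polynomially different rates. We show that one deterministic operator equation accounts for the difference. For every bounded distribution on a Hilbert space, its solution gives the distance from a typical point to the span of the sample, up to constant factors in the distance and the sample size. It also gives the degrees of freedom of the Gram matrix within a factor 2, and its log-determinant within the sharp factor $1-1/e$. All these predictions become asymptotically exact when a fourth moment of a pair of points, the collision index, is small. For the spectral predictions this is also necessary, under a regularity condition. As an application, the Marchenko–Pastur learning curve is shown to hold for every dot-product kernel on a high-dimensional sphere, with no upper restriction on the sample size. The main tool is a coupling of the sample with a point process whose resolvent is a martingale.

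## 1 Introduction

In subspace learning one observes independent draws from a distribution $\rho$ on a Hilbert space and approximates the linear span of its support. The problem underlies kernel PCA, the Nyström method and spectral support estimation. Rudi, Canas and Rosasco (2013) asked how many samples it requires. For bounded data with covariance eigenvalues $\sigma_i\asymp i^{-b}$, they proved that the span of $n$ samples has reconstruction error $O((\log n/n)^{1-1/b})$.

The exponent cannot be improved from the spectrum alone. If $\rho$ gives mass $\sigma_i$ to the $i$-th vector of an orthonormal basis, the expected error is $\sum_i\sigma_i(1-\sigma_i)^n\asymp n^{-(1-1/b)}$. For sub-Gaussian data with the same covariance it is of order $n^{-(b-1)}$ (Reiß and Wahl, 2020). Which property of $\rho$, then, determines its sample complexity?

Random matrix theory gives precise answers when quadratic forms of the data concentrate. This is a strong requirement for kernel features, and it can fail for the Abel and Sobolev kernels that motivate the problem.

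Our main contribution is an answer that needs no such assumption. We attach to $\rho$ an operator version of the Marchenko–Pastur equation (Sec. 2) and prove two things about it (Sec. 3). It is always correct up to universal constants. Moreover, its error is controlled by one explicit number, uniformly in the dimension, the sample size and the regularization.

We then bound this number for all dot-product kernels on spheres, and under a fourth-moment condition (Sec. 4). Two examples show the limits of the results (Sec. 5). Earlier work is compared in Sec. 6, and auxiliary proofs are in the Appendices.

## 2 Problem definition and notation

Let $\rho\ne\delta_0$ be a probability measure on the unit ball of a real separable Hilbert space $\mathcal H$. Let $S_\rho$ be the closed span of its support, and let $C=\mathbb E\,x\otimes x$ have eigenvalues $\sigma_1\ge\sigma_2\ge\cdots$.

We write $X_N$ for a sample of $N$ independent points, and $\Pi_m$ for a sample whose size is Poisson with mean $m$. Samples are multisets. Test points $x,x'\sim\rho$ are independent of each other and of the sample. The Schatten norms are denoted by $\|\cdot\|_p$ and the Löwner order by $\preceq$.

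### 2.1 Subspace estimates

The empirical estimate is $\hat S_N=\operatorname{span}(X_N)$. The PCA estimate $\hat S_N^k\subseteq\hat S_N$ is spanned by the top $k$ eigenvectors of the empirical covariance $C_N$. An estimate that is guaranteed to lie in $S_\rho$ for every $\rho$ must lie in $\hat S_N$, since $\rho$ could be supported on the sample. Lower bounds for $\hat S_N$ therefore apply to all such estimates.

For a sample $X$ and $\lambda>0$, define
$$G_X=\Big(I+\lambda^{-1}\sum_{z\in X}z\otimes z\Big)^{-1},\qquad g_X(x)=\langle x,G_Xx\rangle .$$
As $\lambda\downarrow0$, $g_X(x)$ decreases to $\operatorname{dist}(x,\operatorname{span}X)^2$, which we take as its value at $\lambda=0$. For kernel features, $g_X$ is the posterior variance of Gaussian process regression with noise variance $\lambda$.

### 2.2 Performance criteria

Our basic criterion is the law of $g_X(x)$. We also consider the criteria of Rudi et al.,
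$$d_R(S_\rho,\hat S)=\mathbb E_x\operatorname{dist}(x,\hat S)^2,\qquad d_{\alpha,p}(S_\rho,\hat S)=\|(P_{S_\rho}-P_{\hat S})C^\alpha\|_p ,$$
where $P_S$ is the orthogonal projection onto $S$.

The empirical spectrum is described by the degrees of freedom and the log-determinant,
$$\operatorname{df}(X)=\operatorname{Tr}(I-G_X),\qquad \operatorname{ld}(X)=\log\det G_X^{-1}.$$
Each of them, as a function of $\lambda$, determines the nonzero eigenvalues of the Gram matrix.

### 2.3 The residual equation

For real $n>0$ and $\lambda>0$, let $R=R_{n,\lambda}$ be the unique positive solution of
$$R^{-1}=I+n\,\mathbb E\,\frac{x\otimes x}{\lambda+\langle x,Rx\rangle}\tag{1}$$
(Proposition B.1). The predictions for $g$, df and ld are, respectively,
$$r(x)=\langle x,Rx\rangle,\qquad d_*=\operatorname{Tr}(I-R),\qquad \Phi=\log\det R^{-1}-d_*+n\,\mathbb E\log\Big(1+\frac{r(x)}\lambda\Big).$$

Define the normalized points and the **collision index** by
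$$u_x=\frac{R^{1/2}x}{\sqrt{\lambda+r(x)}},\qquad \gamma=\frac{n^2}{d_*}\,\mathbb E\langle u_x,u_{x'}\rangle^4 .$$
Equation (1) says that $n\,\mathbb E\,u_x\otimes u_x=I-R$. Since $\|u_x\|\le1$, it follows that $d_*\le n$ and $\gamma\le\operatorname{Tr}(I-R)^2/d_*\le1$.

The index measures how often two normalized sample points are far from orthogonal. Subscripts $n,\lambda$ are added when needed, and we set
$$r_{n,0}=\lim_{\lambda\downarrow0}r_{n,\lambda},\qquad \gamma_{n,0}=\liminf_{\lambda\downarrow0}\gamma_{n,\lambda}.$$

## 3 Main results

Fix $n$ and $\lambda>0$. The relative amounts by which a sample of mean size $m$ beats or misses the prediction for size $n$ are
$$\Delta^-(m)=\frac n{d_*}\,\mathbb E\,\frac{(r(x)-g_{\Pi_m}(x))_+}{\lambda+r(x)},\qquad 
\Delta^+(m)=\frac n{d_*}\,\mathbb E\,\frac{(g_{\Pi_m}(x)-r(x))_+}{\lambda+g_{\Pi_m}(x)} .$$
The normalization is natural because $d_*/n=\mathbb E[r/(\lambda+r)]$. Note that $\Delta^-$ increases with $m$ and $\Delta^+$ decreases.

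**Theorem 3.1 (Learning curve).** *For every $\rho$, $n$ and $\lambda>0$:*

*(i) If $K\ge1$, then $\Delta^-(n/K)\le1/K$ and $\Delta^+(Kn)\le4/\sqrt K$.*

*(ii) If $\gamma^{1/460}\le\varepsilon<1$, then $\Delta^-((1-\varepsilon)n)\le2\varepsilon^2$ and $\Delta^+((1+\varepsilon)n)\le18\varepsilon^2$.*

No constant depends on $\lambda$, so the theorem passes to the unregularized span.

**Corollary 3.2 (Sample complexity).** *Let $n\ge1$, and let $n_-,n_+$ be nonnegative integers. The inequalities*
$$(1-\varepsilon)\operatorname{dist}(x,\hat S_{n_+})^2\ \le\ r_{n,0}(x)\ \le\ \frac{\operatorname{dist}(x,\hat S_{n_-})^2}{1-\varepsilon}\tag{2}$$
*hold in each of the following cases.*

*(i) With probability at least $1-11/\sqrt K$, if $\varepsilon=1/2$, $K\ge1$, $n_-\le n/K$ and $n_+\ge2Kn$.*

*(ii) With probability at least $1-20\varepsilon-3/(\varepsilon^2n)$, if $\gamma_{n,0}^{1/460}<\varepsilon<1/2$, $n_-\le(1-2\varepsilon)n$ and $n_+\ge(1+2\varepsilon)n$.*

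*If $\lambda>0$ and $r_{n,\lambda}$ is $\rho$-a.e. constant, the same holds with $g_{X_{n_\pm}}$, $r_{n,\lambda}$ and $\gamma_{n,\lambda}$ in place of the squared distances, $r_{n,0}$ and $\gamma_{n,0}$.*

Thus (1) gives the sample complexity of every distribution, at any fixed confidence level, up to constant factors. When $\gamma\to0$ and $n\to\infty$, those factors tend to 1.

**Theorem 3.3 (Spectrum).** *For every $\rho$, $n$ and $\lambda>0$,*
$$\big|\mathbb E\operatorname{df}(\Pi_n)-d_*\big|\le\min\{\tfrac12,\,2\gamma^{1/88}\}\,d_*,\tag{3}$$
$$10^{-7}\gamma^3d_*\ \le\ \Phi-\mathbb E\operatorname{ld}(\Pi_n)\ \le\ \Phi/e.\tag{4}$$
*The constant $1/e$ is optimal.*

In particular, $\Phi$ is an upper bound on the expected log-determinant at every sample size. The left side of (4) also shows that collisions are a real obstruction.

**Corollary 3.4 (Criterion for exactness).** *Consider a sequence of triples $(\rho,n,\lambda_0)$ along which $\Phi/d_*$ is bounded uniformly over $\lambda\ge\lambda_0$. The following are equivalent, each limit being uniform over $\lambda\ge\lambda_0$:*
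$$\text{(a) }\gamma\to0,\qquad \text{(b) }\frac{\mathbb E\operatorname{df}(\Pi_n)}{d_*}\to1,\qquad \text{(c) }\frac{\mathbb E\operatorname{ld}(\Pi_n)}{\Phi}\to1.$$

The hypothesis holds, for instance, in the proportional regime $n\|C\|_\infty=O(1)$, $\lambda_0\asymp1$. Indeed, $\Phi\le n\operatorname{Tr}C/\lambda$ by Proposition B.2, and $d_*\ge n\operatorname{Tr}C/(\lambda+1+n\|C\|_\infty)$ by (1).

Finally, a logarithmic factor in the sample size gives a bound in all directions at once.

**Theorem 3.5 (Truncated PCA).** *Let $0<\delta<1$, $\tau>0$ and $n=N/(10\log(8N/\delta))$. With probability at least $1-\delta$,*
$$d_{\alpha,p}(S_\rho,\hat S_N^k)\le2\,\|R_{n,n\tau}^{1/2}\,C^\alpha\|_p$$
*for all $\alpha>0$, all $1\le p\le\infty$, and all $k$ such that the $(k+1)$-th eigenvalue of $C_N$ is at most $\tau$.*

Inserting the crude bound $r\le1$ in (1) gives $R_{n,n\tau}\preceq\tau'(C+\tau'I)^{-1}$ with $\tau'=\tau+1/n$. For $\alpha\le1/2$, the bound above is then at most $2\tau'^\alpha\|C^\alpha(C+\tau'I)^{-\alpha}\|_p$. This is the form of the main theorem of Rudi et al., which thus corresponds to replacing every residual by its largest possible value.

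### 3.1 Proofs

We start from the deterministic operator $R^{-1}$ and gradually exchange its integral term for sample points. At a suitable adaptive sampling rate, the inverse is a martingale. The main work is to show that this rate stays close to 1.

Put
$$\mu=n\rho,\qquad \theta(x)=\|u_x\|^2,\qquad h=1-\theta=\frac{\lambda}{\lambda+r},\qquad B=\int u\otimes u\,d\mu=I-R.$$
Then $\int\theta\,d\mu=d_*$. The point $x=0$ affects nothing and is omitted wherever it would cause a division by zero.

For a sample $X$ and $0\le t\le1$, let
$$\Sigma(X)=\sum_{z\in X}\frac{u_z\otimes u_z}{h(z)},\qquad W(t,X)=\big(I-tB+\Sigma(X)\big)^{-1}.$$
We have $I-tB=R+(1-t)B$ and $R+\Sigma(X)=R^{1/2}G_X^{-1}R^{1/2}$. Hence
$$\frac{g_X(x)}{\lambda+r(x)}=\langle u_x,W(1,X)u_x\rangle\ \ge\ \langle u_x,W(t,X)u_x\rangle .\tag{5}$$

Take a Poisson process of triples $(t,z,v)\in[0,1]\times\mathcal H\times[0,\infty)$ with intensity $dt\,\mu(dz)\,dv$. The points $z$ that arrive by time $t$ with $v\le1$ form $\Pi_{tn}$.

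A second sample $Y_t$ is defined recursively. It accepts the triple $(t,z,v)$ if $v\le\ell_{t-}(z)$, where
$$W_t=W(t,Y_t),\qquad w_t(x,y)=\langle u_x,W_tu_y\rangle,\qquad \ell_t(x)=h(x)+w_t(x,x).$$
Since $W_t\preceq R^{-1}$, the rates are bounded and the process is well defined. Note that $W_0=I$ and $\ell_0=1$.

We write $\tilde W_t,\tilde w_t,\tilde\ell_t$ for the same quantities computed from $\Pi_{tn}$, and set
$$\xi(t)=\int\mathbb E|\ell_t-1|\,d\mu .$$

**Lemma 3.6 (An exactly solvable sample).** *The process $W_t$ is a martingale. Consequently $\mathbb E\ell_t=1$, the sample $Y_1$ has intensity $\mu$, and $\mathbb E\,G_{Y_1}=R$. Moreover,*
$$\mathbb E|\Pi_{tn}\setminus Y_t|=\mathbb E|Y_t\setminus\Pi_{tn}|=\frac12\int_0^t\xi,$$
*where differences are taken between sets of accepted triples.*

*Proof.* Between jumps,
$$\dot W=WBW=\int Wu_z\otimes Wu_z\,\mu(dz).$$
By the Sherman–Morrison formula, accepting $z$ changes $W$ by $-Wu_z\otimes Wu_z/\ell(z)$. This happens at rate $\ell(z)\mu(dz)$, so the jumps exactly compensate the drift.

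Therefore $\mathbb EW_t=I$. This gives $\mathbb E\ell_t=1$, the stated intensity, and $\mathbb EG_{Y_1}=R^{1/2}(\mathbb EW_1)R^{1/2}=R$. The two differences grow at rates $\int(1-\ell)_+d\mu$ and $\int(\ell-1)_+d\mu$. These have equal means because $\mathbb E\ell=1$. ∎

**Lemma 3.7 (Propagation of collisions).** *For $0\le t<1$,*
$$\xi(t)\le d_*\min\{2t,\ \gamma^{1/4}(1-t)^{-22}\}.$$

*Proof.* Write $s=1/(1-t)$, $w_{xy}=w_t(x,y)$ and $\ell_x=\ell_t(x)$. All spatial integrals are with respect to $\mu$. From $0\preceq W_t\preceq sI$ and $B\preceq I$ we get
$$w_{xy}^2\le w_{xx}w_{yy},\qquad w_{xx}\le\min\{\ell_x,s\theta(x)\},\qquad \int w_{xz}^2\,\mu(dx)\le s\,w_{zz}.\tag{6}$$

The variable $w_{xx}$ lies in $[0,s\theta]$ and has mean $\theta$. On that interval, $(\theta-w_{xx})_+\le\theta-w_{xx}/s$. Hence
$$\mathbb E|\ell_x-1|=2\,\mathbb E(\theta-w_{xx})_+\le2t\,\theta(x),$$
which gives the first bound.

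**[Stopping].** Let $T_x=\inf\{t:|\ell_t(x)-1|\ge1/2\}$ and $\Omega=\{x:T_x>t\}$. Define
$$V(t)=\int\mathbb E\big(\ell_{t\wedge T_x}(x)-1\big)^2,\qquad \Gamma(t)=\iint\mathbb E\,w_{t\wedge T_x\wedge T_y}(x,y)^4 .$$
Then $V(0)=0$, $\Gamma(0)=\gamma d_*$, and $\mathbb E\iint_{\Omega^2}w_{xy}^4\le\Gamma(t)$.

The process $\ell_t(x)$ only jumps downward, so at time $T_x$ it satisfies $\ell\le3/2\le6(\ell-1)^2$. Optional stopping gives
$$\mathbb E\int_{\Omega^c}\ell_z\le6V(t).\tag{7}$$

**[Bound on $V'$].** The martingale $w_{xy}$ jumps by $j_z=-w_{xz}w_{yz}/\ell_z$ at rate $\ell_z\mu(dz)$. Put $a_z=\int_\Omega w_{xz}^4\,\mu(dx)$. By (6), $a_z\le\frac32s\,\ell_z^2$.

The compensation formula (Appendix A) gives $V'=\mathbb E\int a_z/\ell_z$. Split this integral into $z\in\Omega$, where $\ell_z\ge1/2$, and $z\notin\Omega$, where (7) applies. This yields
$$V'\le2\Gamma+9sV.\tag{8}$$

**[Bound on $\Gamma'$].** Since $(w+j)^4-w^4-4w^3j\le8w^2j^2+3j^4$,
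$$\Gamma'\le\mathbb E\int\Big[\frac8{\ell_z}\iint_{\Omega^2}w_{xy}^2w_{xz}^2w_{yz}^2+\frac{3a_z^2}{\ell_z^3}\Big]\mu(dz).$$
Use $w_{xz}^2w_{yz}^2\le(w_{xz}^4+w_{yz}^4)/2$ and (6). The inner double integral is then at most $\frac32s\,a_z$. Also $a_z^2/\ell_z^3\le\frac32s\,a_z/\ell_z$.

Therefore $\Gamma'\le17sV'$. As $s$ is increasing and $V'\ge0$, we obtain $\Gamma\le\gamma d_*+17sV$. Inserting this in (8) gives $V'\le2\gamma d_*+43sV$. Integration yields
$$V\le\gamma d_*s^{43}/22,\qquad \Gamma\le2\gamma d_*s^{44}.\tag{9}$$

**[Removing the stopping].** Let $U(t)=\int\mathbb E(\ell_x-1)^2/\theta(x)$. By the compensation formula and (6),
$$U'=\mathbb E\iint\frac{w_{xz}^4}{\theta(x)\ell_z}\le s\,\mathbb E\iint\frac{w_{xz}^4}{w_{xx}\ell_z}.$$
The last integrand is at most $w_{xz}^2$. By (6) and (7), the points $z\notin\Omega$ therefore contribute at most $6s^2V$ to $U'$.

For $z\in\Omega$, use $\ell_z\ge1/2$ and the Cauchy–Schwarz inequality for the positive semidefinite kernel $w^4$:
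$$\int\!\!\int_{z\in\Omega}\frac{w_{xz}^4}{w_{xx}}\le\Big(\iint\frac{w_{xy}^4}{w_{xx}w_{yy}}\Big)^{1/2}\Big(\iint_{\Omega^2}w_{xy}^4\Big)^{1/2}.$$
The first factor is at most $(\iint w_{xy}^2)^{1/2}\le s\sqrt{d_*}$. Together with (9), this gives
$$U'\le2s^2\sqrt{d_*\Gamma}+6s^2V\le4\sqrt\gamma\,d_*s^{45}.$$
Hence $U\le\sqrt\gamma\,d_*s^{44}$. Finally $\xi\le\sqrt{d_*U}$ by Cauchy–Schwarz. ∎

The bound deteriorates near $t=1$. The next lemma lets us stop earlier and replace the remaining multiple of $B$ by additional samples. The concavity step in its proof follows an argument of Mourtada and Rosasco (2022).

**Lemma 3.8 (Completing the sample).** *Let $A$ be a fixed positive invertible operator, let $\eta>0$ and $K\ge1$, and let $Z$ be a Poisson sample with intensity $K\eta\mu$. Put*
$$M=\frac1K\sum_{z\in Z}u_z\otimes u_z,\quad q=\langle u,(A+\eta B)^{-1}u\rangle,\quad \hat q=\langle u,(A+M)^{-1}u\rangle,\quad p=\frac{\hat q}{1+\hat q/K}.$$
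*Then*
$$\int\mathbb Ep\,d\mu\le\int q\,d\mu,\qquad \int\mathbb E\frac{(p-q)^2}p\,d\mu\le\frac1K\int q^2d\mu .$$

*Proof.* Mecke's formula and Sherman–Morrison give
$$\mathbb E\operatorname{Tr}M(A+M)^{-1}=\eta\int\mathbb Ep\,d\mu.$$
The trace is concave in $M$, as is seen by conjugating with $A^{-1/2}$. Since $\mathbb EM=\eta B$, Jensen's inequality gives the first claim.

The quantity $1/\hat q=\min\{\langle v,(A+M)v\rangle:\langle v,u\rangle=1\}$ is also concave in $M$, so $\mathbb E[1/\hat q]\le1/q$. Thus
$$\mathbb E\frac{(p-q)^2}p=\mathbb Ep-2q+q^2\Big(\mathbb E\frac1{\hat q}+\frac1K\Big)\le\mathbb Ep-q+\frac{q^2}K .$$
Integrate and use the first claim. ∎

**Proof of Theorem 3.1.**

**[Bound on $\Delta^-$ in (i)].** For a sample $X$, let $W=W(0,X)\preceq I$. By (5),
$$\int\frac{(r-g_X)_+}{\lambda+r}\,d\mu\le\operatorname{Tr}B(I-W)\le\operatorname{Tr}(I-W)\le\sum_{z\in X}\theta(z).$$
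For the last step, add the points one at a time. If $W$ denotes the current inverse, adding $z$ increases $\operatorname{Tr}(I-W)$ by
$$\frac{\|Wu_z\|^2}{h+\langle u_z,Wu_z\rangle}\le\frac{\theta}{h+\theta}=\theta(z).$$
Taking expectations gives $\Delta^-(n/K)\le1/K$. The same argument applies to a sample of fixed size at most $n/K$.

**[Bound on $\Delta^-$ in (ii)].** Let $\eta=\varepsilon^5$ and $t=1-\eta$, so that $\gamma^{1/4}\le\eta^{23}$. The operator $\tilde W_t-W_t$ has norm at most $1/\eta$ and rank at most $|\Pi_{tn}\triangle Y_t|$. Hence
$$\int|\tilde w_t(x,x)-w_t(x,x)|\,d\mu\le\|\tilde W_t-W_t\|_1\le|\Pi_{tn}\triangle Y_t|/\eta .$$
With $q(x)=\tilde w_t(x,x)$, Lemmas 3.6 and 3.7 give
$$\int\mathbb E|q-\theta|\,d\mu\le\xi(t)+\frac1\eta\int_0^t\xi\le2\gamma^{1/4}\eta^{-22}d_*\le2\eta d_*.\tag{10}$$
By (5), $\Delta^-((1-\varepsilon)n)\le\Delta^-(tn)\le2\eta\le2\varepsilon^2$.

**[Bounds on $\Delta^+$].** For $0<\eta\le1$ and $t=1-\eta$, apply Lemma 3.8 conditionally on $\Pi_{tn}$, with $A=R+\Sigma(\Pi_{tn})$. Its function $q$ is then $\tilde w_t(x,x)$.

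The sample $X=\Pi_{tn}\cup Z$ is Poisson with mean size $(t+K\eta)n$. Since $1/h\ge1/K$, (5) gives $g_X/(\lambda+r)\le\hat q$.

Put $y=(\hat q-\theta)_+$. When $y>0$, we have
$$1+\hat q/K\le2(1+y),\qquad \frac y{1+\hat q/K}=p-\theta+\frac{\theta p}K.$$
It follows that
$$\frac{(g_X-r)_+}{\lambda+g_X}\le\frac y{1+y}\le2\Big(|p-q|+|q-\theta|+\frac pK\Big).$$
Write $Q_j=\int\mathbb Eq^j\,d\mu$. Lemma 3.8 and Cauchy–Schwarz give
$$d_*\,\Delta^+((t+K\eta)n)\le2\Big(\sqrt{Q_1Q_2/K}+\int\mathbb E|q-\theta|\,d\mu+Q_1/K\Big).\tag{11}$$

For (i), take $\eta=1$. Then $q=\theta$ and $Q_2\le Q_1=d_*$, so the right side of (11) is at most $4d_*/\sqrt K$.

For (ii), take $\eta=\varepsilon^5$ and $K=\varepsilon^{-4}$, so that $t+K\eta\le1+\varepsilon$. By (10), $Q_1\le3d_*$. Since $q\le1/\eta$, we have $q^2\le q+|q-\theta|/\eta$, and so $Q_2\le5d_*$. The right side of (11) is at most $2(\sqrt{15}+2+3)\varepsilon^2d_*\le18\varepsilon^2d_*$. ∎

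**Proof of Corollary 3.2.** If $r$ is constant, then $d_*/n=r/(\lambda+r)$, and therefore
$$\mathbb E(1-g/r)_+=\Delta^-,\qquad \mathbb E(1-r/g)_+\le\Delta^+ .$$
For general $\rho$, use $d_*\le n$ and let $\lambda\downarrow0$ along a sequence realizing $\gamma_{n,0}$. By Fatou's lemma, these two expectations obey the bounds of Theorem 3.1 at $\lambda=0$, with the convention $0/0=1$.

By Markov's inequality, the two failure probabilities are at most $2/K$ and $8/\sqrt K$ in case (i). They are at most $2\varepsilon$ and $18\varepsilon$ in case (ii).

It remains to pass to fixed sample sizes, using that $g_X$ decreases as $X$ grows. By Chebyshev's inequality for the Poisson sizes, this costs at most $3/(\varepsilon^2n)$ in case (ii). In case (i) it costs at most $1/(Kn)$, because the bound on $\Delta^-$ already holds for fixed sizes. ∎

**Proof of Theorem 3.3.**

**[Degrees of freedom].** Adding a point increases df by an amount in $[0,1]$, and $\mathbb E\operatorname{df}(Y_1)=d_*$. By Lemma 3.6,
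$$|\mathbb E\operatorname{df}(\Pi_n)-d_*|\le\frac12\int_0^1\xi.$$
The bound $\xi\le2td_*$ shows that this is at most $d_*/2$. Splitting the integral at $1-\gamma^{1/88}$ and using both bounds of Lemma 3.7 shows that it is at most $2\gamma^{1/88}d_*$.

**[Two identities].** Along either sample path, $\log\det W_t^{-1}$ has derivative $-\operatorname{Tr}BW_t=-\int(\ell_t-h)\,d\mu$. It jumps by $\log(\ell_{t-}(z)/h(z))$ when $z$ arrives. Its initial value is $0$ and its final value is $\operatorname{ld}-\log\det R^{-1}$.

Taking expectations, with arrival rates $1$ and $\ell$ respectively, gives
$$\mathbb E\operatorname{ld}(\Pi_n)=\Phi-\int_0^1\!\!\int\mathbb E\big[\tilde\ell_t-1-\log\tilde\ell_t\big]\,d\mu\,dt,\tag{12}$$
$$\mathbb E\operatorname{ld}(Y_1)=\Phi+\int_0^1\!\!\int\mathbb E\big[\ell_t\log\ell_t-\ell_t+1\big]\,d\mu\,dt.\tag{13}$$
Both integrands are nonnegative.

**[Right side of (4)].** We use the correlation gap argument of Calinescu et al. (2007). The increment of ld upon adding $x$ is $\log(1+g_X(x)/\lambda)$. It is nonnegative and decreases as $X$ grows.

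Let $Y$ be a copy of $Y_1$ independent of $\Pi_{tn}$. Then
$$\operatorname{ld}(Y)\le\operatorname{ld}(\Pi_{tn}\cup Y)\le\operatorname{ld}(\Pi_{tn})+\sum_{y\in Y}\log\big(1+g_{\Pi_{tn}}(y)/\lambda\big).$$
Put $F(t)=\mathbb E\operatorname{ld}(\Pi_{tn})$. As $Y$ has intensity $\mu$, the last sum has mean $F'(t)$. By (13), $\Phi\le F+F'$. Since $F(0)=0$, we obtain $F(1)\ge(1-1/e)\Phi$.

For optimality, let $\rho$ be uniform on $n$ orthonormal vectors. Equation (1) becomes $r^2+\lambda r=\lambda$. As $\lambda\downarrow0$, we get $\Phi\sim n\log(1/\lambda)$ and $F(1)\sim(1-1/e)\,n\log(1/\lambda)$.

**[Left side of (4)].** Let $t\le\gamma/216$. Then $\tilde W_t\preceq2I$ and $\tilde\ell_t\le2$, so the integrand in (12) is at least $\frac14\operatorname{Var}\tilde\ell_t(x)$.

Adding $z$ to the sample lowers $\tilde\ell_t(x)$ by $\tilde w_t(x,z)^2/\tilde\ell_t(z)$. The variance bound of Appendix A therefore gives
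$$\int\operatorname{Var}\tilde\ell_t\,d\mu\ge\frac t4\,\big\|\mathbb E\tilde w_t^2\big\|^2_{L^2(\mu\otimes\mu)} .$$

Now $\|(I-tB)^{-1}-I\|_1\le2td_*$. Each added point changes $\tilde W_t$ by at most $4\theta(z)$ in trace norm. Thus $\mathbb E\|\tilde W_t-I\|_1\le6td_*$. Since $\|\tilde W_t-I\|_\infty\le1$ and $B\preceq I$,
$$\mathbb E\|\tilde w_t-w_0\|_{L^2}^2\le\mathbb E\|\tilde W_t-I\|_2^2\le6td_* .$$
Using $|\tilde w_t+w_0|\le3$, we obtain
$$\|\mathbb E\tilde w_t^2\|_{L^2}\ge\sqrt{\gamma d_*}-3\sqrt{6td_*}\ge\tfrac12\sqrt{\gamma d_*}.$$
The deficit in (12) is hence at least $\int_0^{\gamma/216}(t\gamma d_*/64)\,dt\ge10^{-7}\gamma^3d_*$. ∎

**Proof of Corollary 3.4.** Statement (a) implies (b) by (3). Statement (b) implies (c) because ld and $\Phi$ are the integrals of df and $d_*$ against $d\lambda'/\lambda'$ over $[\lambda,\infty)$ (Proposition B.2). Statement (c) implies (a) by (4) and the bound on $\Phi/d_*$. ∎

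**Proof of Theorem 3.5.** Let $K=N/n$ and
$$Z_i=K^{-1}\big(\mathbb E\,u_x\otimes u_x-u_{x_i}\otimes u_{x_i}\big).$$
Then $\|Z_i\|_\infty\le1/K$ and $\sum_i\mathbb EZ_i^2\preceq B'/K$, where $B'$ is $B$ with its top eigenvalue raised to 1. Also $\operatorname{Tr}B'\le n+1\le2N$.

By Bernstein's inequality (Appendix A), $\sum_iZ_i\preceq I/2$ except with probability $8Ne^{-3K/28}\le\delta$. On this event, $R+K^{-1}\sum_iu_{x_i}\otimes u_{x_i}\succeq I/2$.

Conjugate by $R^{-1/2}$ and use $\lambda+r\ge\lambda=n\tau$. This gives $I+C_N/\tau\succeq R^{-1}/2$, and so
$$I-P_{\hat S_N^k}\preceq2(I+C_N/\tau)^{-1}\preceq4R .$$
Conjugating by $C^\alpha$ and comparing singular values completes the proof. ∎

## 4 Applications

### 4.1 Dot-product kernels at all sample sizes

Let $\rho$ be the image of the uniform measure on the sphere $\mathbb S^{D-1}$, $D\ge3$, under the feature map of a continuous positive semidefinite dot-product kernel bounded by 1. The Abel and Gaussian kernels, with any bandwidth, are examples.

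By rotation invariance, $\langle x,(C+\kappa I)^{-1}x\rangle$ is constant on the support. Substitution shows that (1) is solved by $R=\kappa(C+\kappa I)^{-1}$, where
$$n=\frac\lambda\kappa+\sum_i\frac{\sigma_i}{\sigma_i+\kappa},\qquad r_{n,\lambda}=n\kappa-\lambda .\tag{14}$$
This is the scalar Marchenko–Pastur equation, which describes Gaussian data with covariance $C$.

**Theorem 4.1.** *There are universal constants $c,c'>0$ with the following property. For every such kernel, every $n\ge1$ and every $\lambda\ge0$, suppose that $\varepsilon=c'\min\{D,n\}^{-c}<1/2$. If $n_-\le(1-2\varepsilon)n$ and $n_+\ge(1+2\varepsilon)n$, then with probability at least $1-23\varepsilon$,*
$$(1-\varepsilon)\,g_{X_{n_+}}(x)\le r_{n,\lambda}\le\frac{g_{X_{n_-}}(x)}{1-\varepsilon}.$$
*For $\lambda>0$, the predictions $d_*$ and $\Phi$ for $\mathbb E\operatorname{df}(\Pi_n)$ and $\mathbb E\operatorname{ld}(\Pi_n)$ have relative error at most $\varepsilon$.*

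*Proof.* Proposition B.3 gives $\gamma\le c_1(D^{-1/2}+n^{-2})$ for all $\lambda>0$. Take $c=1/920$ and $c'$ large, so that in particular $\varepsilon\ge n^{-1/3}$. Apply Corollary 3.2(ii) and (3). Integrating (3) in $\lambda$ gives the statement about $\Phi$. ∎

No relation between $n$, $D$ and the kernel is required. In particular, one may fix $D$ and let $n\to\infty$, which is the setting of polynomial eigenvalue decay.

**Corollary 4.2 (Reconstruction error).** *Suppose also that $\sigma_i\sim Ai^{-b}$ with $b>1$. Then*
$$\limsup_{N\to\infty}\left|\frac{\mathbb E\,d_R(S_\rho,\hat S_N)}{A\big(\frac{\pi/b}{\sin(\pi/b)}\big)^bN^{1-b}}-1\right|\le c_b\,D^{-c/2},$$
*where $c_b$ depends only on $b$.*

*Proof.* In this proof $c_b$ may change from line to line. As $\kappa\downarrow0$,
$$\sum_i\frac{\sigma_i}{\sigma_i+\kappa}\sim\Big(\frac A\kappa\Big)^{1/b}\frac{\pi/b}{\sin(\pi/b)}.$$
By (14), the denominator in the statement is therefore asymptotic to $r_{N,0}$.

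Put $Z_N=\operatorname{dist}(x,\hat S_N)^2/r_{N,0}$. We first bound its second moment. By Corollary 3.2(i), for every integer $m\ge1$,
$$\mathbb P\big(\operatorname{dist}(x,\hat S_{1000m})^2>2r_{m,0}\big)\le1/2.$$
By invariance, this holds for each fixed $x$ in the support.

Split the sample into $j$ independent batches. For large $N$, we get $\mathbb P(Z_N>c_bj^{b-1})\le2^{-j}$ for all $1\le j\le\sqrt N$. Also $Z_N\le1/r_{N,0}$, which grows polynomially. Hence $\limsup\mathbb EZ_N^2\le c_b$. This proves the claim when $\varepsilon=c'D^{-c}>1/4$.

Otherwise, apply Theorem 4.1 with $n=N/(1\pm2\varepsilon)$. For large $N$ it gives $\mathbb P(|Z_N-1|>c_b\varepsilon)\le46\varepsilon$. By Cauchy–Schwarz, $\limsup|\mathbb EZ_N-1|\le c_b\sqrt\varepsilon$. ∎

Every $k$-dimensional subspace has reconstruction error at least $\sum_{i>k}\sigma_i\asymp k^{1-b}$. For these kernels, the error of truncated PCA therefore cannot level off before $k$ is of order $N$. The bound of Rudi et al. levels off at $k\asymp(N/\log N)^{1/b}$.

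### 4.2 Covariance matrices with four moments

**Proposition 4.3.** *Suppose that $\mathbb E\langle x,v\rangle^4\le\beta\langle v,Cv\rangle^2$ for all $v$, and let $\bar r=\operatorname{Tr}CR\le1$. Then*
$$\gamma\le\beta^2(1+\beta\bar r/\lambda)^4/n.$$

*Proof.* By Minkowski's inequality, $\mathbb E\langle x,Mx\rangle^2\le\beta(\operatorname{Tr}MC)^2$ for $M\succeq0$. For $\zeta=\langle x,v\rangle$, two applications of Cauchy–Schwarz give
$$\mathbb E\frac{\zeta^2}{\lambda+r}\ge\frac{(\mathbb E\zeta^2)^2}{\mathbb E\,\zeta^2(\lambda+r)}\ge\frac{\mathbb E\zeta^2}{\lambda+\beta\bar r}.$$
Thus $R^{1/2}CR^{1/2}\preceq(\lambda+\beta\bar r)B/n$, and $\operatorname{Tr}(CR)^2\le(\lambda+\beta\bar r)^2d_*/n^2$.

Applying the hypothesis in each variable gives
$$\mathbb E\langle u_x,u_{x'}\rangle^4\le\lambda^{-4}\beta^2\big(\operatorname{Tr}(CR)^2\big)^2.$$
Combine the two bounds and use $d_*\le n$. ∎

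For fixed $\beta$ and $\lambda$, Equation (1) is thus asymptotically exact with no concentration of quadratic forms. Such concentration serves to make $r$ nearly constant, and so to reduce (1) to (14).

## 5 Examples

**A constant factor is unavoidable in low dimension.** Rudi et al. experiment with the kernel $e^{-|z-z'|}$ and the uniform law on $[0,1]$, for which $\sigma_i\sim2/(\pi i)^2$. Their bound on $d_R$ is of order $N^{-1/2}$, up to logarithms. The scalar formula (14) predicts $1/(2N)$.

If the neighbouring samples of a point lie at distances $a$ and $a'$, its squared residual is
$$\frac{(1-e^{-2a})(1-e^{-2a'})}{1-e^{-2(a+a')}}\sim\frac{2aa'}{a+a'}.$$
Averaging over the spacings gives $\mathbb E\,d_R\sim2/(3N)$. The prediction has the right order and misses the constant by a factor $4/3$.

**Exceptional test points are unavoidable.** Let $v,e_1,\dots,e_d$ be orthonormal and let $a>0$ be small. Give mass $a$ to $v$, and spread the rest uniformly over the points $ae_j\pm a^2v$.

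By symmetry, $R$ is diagonal with a common value on the $e_j$. For $n\le d/2$ this value is at least $1/2$, because $\operatorname{Tr}(I-R)\le n$. Hence
$$1-\langle v,Rv\rangle=\int\langle u,v\rangle^2d\mu\le2na^2+na,$$
and $\operatorname{Tr}CR\ge a/2$ for small $a$.

Once $N\gg\sqrt d$, however, the sample very likely contains both points with some index $j$. Then $v\in\hat S_N$ and $d_R\le a^2$. So Theorem 3.5 has no general converse, and (2) cannot be upgraded to a two-sided statement about $d_R$ for every $\rho$.

## 6 Discussion

**Learning rates.** The bounds of Shawe-Taylor et al. (2005), Blanchard et al. (2007), Rudi et al. (2013) and Reiß and Wahl (2020) are upper bounds expressed through spectra and moments. Corollary 3.2 is two-sided and applies to each distribution separately. The upper bound $\Phi$ refines the bound $\log\det(I+nC/\lambda)$ of Seeger et al. (2008), which is the case $h\equiv1$ of Proposition B.2.

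**Deterministic equivalents.** Equation (14) goes back to Marchenko and Pastur (1967). Its validity is closely tied to concentration of quadratic forms (Bai and Zhou, 2008; Yaskov, 2016). Under assumptions of that type, non-asymptotic versions were proved by Dereziński et al. (2020a), Cheng and Montanari (2024), Misiakiewicz and Saeed (2024) and Cheng (2026). Louart and Couillet (2018) treat concentrated columns with different laws.

For spheres, exact asymptotics are known when $n$ is polynomial in $D$ (Ghorbani et al., 2021; Xiao et al., 2022; Lu and Yau, 2022). Within their scope, several of these works give much better error rates than ours, and also cover fixed regression targets. We know of no earlier result that holds for all bounded distributions, or for all dot-product kernels uniformly in $n$.

**Origin of the tools.** Equation (1) itself is not new. An input-dependent equation of this form was derived as a replica approximation by Malzahn and Opper (2002); see also Sollich and Halees (2002). It is a regularized form of the scatter equations of Maronna (1976) and Tyler (1987). Down-weighting points of high leverage, as in Theorem 3.5, is related to the reweighting of Cohen et al. (2015).

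The sample $Y_1$ is a reweighted, sequential version of the determinantal surrogate designs of Dereziński et al. (2020b), for which exact expected inverses were known. Following a resolvent along a flow that cancels its drift is the method of random characteristics (von Soosten and Warzel, 2019). What is added here is the comparison with independent sampling for arbitrary $\rho$, whose core is Lemma 3.7.

**Limitations.** The powers of $\gamma$ in our bounds are very small, so the exactness statements are of asymptotic value only. We have not determined the optimal powers. The necessity of $\gamma\to0$ is proved only for the spectral quantities, under the hypothesis of Corollary 3.4. For hard truncation we obtain an upper bound, not a limit law.

## A Probabilistic tools

**Poisson samples** (Last and Penrose, 2017). If $\Pi$ is Poisson with finite intensity $\nu$, Mecke's formula states that
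$$\mathbb E\sum_{z\in\Pi}f(z,\Pi)=\int\mathbb Ef(z,\Pi\cup\{z\})\,d\nu .$$
For bounded $F$, write $D_zF=F(\Pi\cup\{z\})-F(\Pi)$. The formula gives $\operatorname{Cov}(F,\sum_{z\in\Pi}\varphi(z))=\int\varphi\,\mathbb ED_zF\,d\nu$. Taking $\varphi(z)=\mathbb ED_zF$ and using Cauchy–Schwarz yields the variance bound
$$\operatorname{Var}F\ge\int(\mathbb ED_zF)^2d\nu .$$

**Compensation formula.** Let $m_t$ be a bounded martingale that jumps by $j_z$ at the bounded predictable rate $\ell_z\mu(dz)$ and is continuously differentiable between jumps. For a $C^1$ function $f$ and a stopping time $T$,
$$\mathbb Ef(m_{t\wedge T})-f(m_0)=\mathbb E\int_0^{t\wedge T}\!\!\int\big[f(m+j_z)-f(m)-f'(m)j_z\big]\,\ell_z\,\mu(dz)\,dt' .$$

**Bernstein's inequality** (Tropp, 2015, Theorem 7.7.1; see Minsker, 2017, for the passage to Hilbert spaces). Let $Z_i$ be independent, centered, self-adjoint Hilbert–Schmidt operators. Suppose $\|Z_i\|_\infty\le L$ and $\sum_i\mathbb EZ_i^2\preceq V$, and put $v=\|V\|_\infty$. For $a\ge\sqrt v+L/3$,
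$$\mathbb P\Big(\sum_iZ_i\not\preceq aI\Big)\le\frac{4\operatorname{Tr}V}{v}\exp\Big(-\frac{a^2/2}{v+La/3}\Big).$$

## B Auxiliary proofs

**Proposition B.1.** *Equation (1) has a unique positive solution. It is boundedly invertible and increases with $\lambda$.*

*Proof.* The map sending $R$ to the inverse of the right side of (1) preserves the Löwner order and increases with $\lambda$. Its values lie between $(1+n/\lambda)^{-1}I$ and $I$. Its iterates from $I$ decrease to a limit, which is a solution by dominated convergence and which increases with $\lambda$.

Let $R,R'$ be two solutions, and suppose that the least $\beta$ with $R\preceq\beta R'$ exceeds 1. Since $r'\le1$,
$$\lambda+r\le\beta'(\lambda+r'),\qquad \beta'=\frac{\lambda+\beta}{\lambda+1}\in(1,\beta).$$
Equation (1) then gives $R\preceq\beta'R'$, a contradiction. So $R\preceq R'$, and by symmetry $R=R'$. ∎

**Proposition B.2.** *With the minimum taken over positive functions $h$ such that $\log h$ is bounded,*
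$$\Phi=\min_h\Big\{\log\det\Big(I+\frac1\lambda\int h\,x\otimes x\,d\mu\Big)+\int(h-1-\log h)\,d\mu\Big\}=\int_\lambda^\infty d_*(\lambda')\,\frac{d\lambda'}{\lambda'} .$$

*Proof.* The Fredholm expansion of the determinant is
$$\sum_{m\ge0}\frac1{m!}\int\det[\langle x_i,x_j\rangle]\prod_{i\le m}\frac{h(x_i)}\lambda\,d\mu^{\otimes m}.$$
By Hölder's inequality, the expression in braces is therefore jointly convex in $(\log h,\log\lambda)$. At $h=\lambda/(\lambda+r)$, its gradient in $\log h$ is $hr/\lambda+h-1=0$ and its value is $\Phi$. This proves the first equality.

It follows that $\Phi$ is convex in $\log\lambda$. At each point it is touched from above by a smooth function of slope $-d_*$, obtained by freezing $h$. So $\Phi$ is differentiable with that slope. Finally, $0\le\Phi\le\log\det(I+nC/\lambda)\to0$ as $\lambda\to\infty$. ∎

**Proposition B.3.** *In the setting of Sec. 4.1, $\gamma\le c_1(D^{-1/2}+n^{-2})$ for a universal constant $c_1$.*

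*Proof.* Since $\gamma\le1$, we may assume that $D$ is large. Put $\nu=D-1$. Let $P_j$ be the Gegenbauer polynomials of $\mathbb S^{D-1}$, normalized by $P_j(1)=1$, and let $N_j$ be the dimension of the spherical harmonics of degree $j$. Let $t$ be the inner product of two independent uniform points.

We use the following standard facts. Each $P_j$ is a positive semidefinite kernel, and $\mathbb EP_i(t)P_j(t)=\delta_{ij}/N_j$. With $\Lambda_j=j(j+\nu-1)$,
$$(1-t^2)P_j''-\nu tP_j'+\Lambda_jP_j=0 .$$
In particular $L_j:=P_j'(1)=\Lambda_j/\nu$.

**[A pointwise bound].** We claim that, for $j\ge1$,
$$|P_j(t)|\le|t|^{L_j}+1/\nu.\tag{15}$$
By parity, assume $t\ge0$. With $z_i$ the positive zeros of $P_j$,
$$P_j(t)=t^{\,j\bmod2}\prod_i\Big(1-\frac{1-t^2}{1-z_i^2}\Big).$$
To the right of the largest zero, Bernoulli's inequality bounds each factor by $t^{2/(1-z_i^2)}$. All the exponents add up to $P_j'(1)$, so $0\le P_j(t)\le t^{L_j}$ there.

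For $j\ge2$, let $t_1\ge0$ be the largest critical point of $P_j$. It satisfies $P_j(t_1)<0$. Sonine's function $P_j^2+(1-t^2)P_j'^2/\Lambda_j$ has derivative $2(\nu-1)tP_j'^2/\Lambda_j\ge0$. Together with the monotonicity of $P_j$ on $[t_1,1]$, this gives $|P_j|\le|P_j(t_1)|$ between $0$ and the largest zero.

There exist $D$ unit vectors whose pairwise inner products all equal $t_1$. Positive semidefiniteness on these vectors gives $P_j(t_1)\ge-1/\nu$. This proves (15).

**[Reduction to a polar cap].** By (14),
$$n\langle u_x,u_{x'}\rangle=a_0+f(t),\qquad f=\sum_{j\ge1}a_jN_jP_j ,$$
where $a_j\in[0,1]$ is the eigenvalue of $C(C+\kappa I)^{-1}$ in degree $j$.

Let $H=f(1)$. Then $a_0+H=d_*\le n$, $|f|\le H$ and $\mathbb Ef^2\le H$. Also
$$\gamma\le\frac{8(a_0^4+\mathbb Ef^4)}{n^2d_*}.$$
It therefore suffices to show that $\mathbb Ef^4=O(D^{-1/2})H^3$.

Let $\beta=D^{-1/4}$ and $M_m=N_1+\dots+N_m\le2\binom{m+\nu}{\nu}$. Choose the least $m\ge1$ with $M_m>\beta H$. By (15),
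$$|f(t)|\le H\big(\beta+1/\nu+|t|^{L_m}\big).$$
Hence $|f|\le3\beta H$ outside the event $E=\{|t|^{L_m}>\beta\}$, and
$$\mathbb Ef^4\le9\beta^2H^3+H^4\,\mathbb P(E)\le H^3\big(9\beta^2+\beta^{-1}M_m\mathbb P(E)\big).\tag{16}$$

**[Measure of the cap].** The law of $t^2$ is Beta$(\frac12,\frac\nu2)$, which is stochastically dominated by Beta$(1,\frac\nu2)$. Thus $\mathbb P(E)\le(1-\beta^{2/L_m})^{\nu/2}$.

If $m\le D^{1/4}$, then $L_m\ge1$ and $\binom{m+\nu}\nu\le D^m$ give
$$M_m\mathbb P(E)\le2\exp\Big(D^{1/4}\log D-\frac\nu{2\sqrt D}\Big).$$

If $m>D^{1/4}$, we use
$$1-\beta^{2/L_m}\le\frac{\log D}{2L_m},\qquad L_m\ge\frac{m(m+\nu)}{2\nu},\qquad \binom{m+\nu}\nu\le\Big(\frac{e(m+\nu)}\nu\Big)^\nu .$$
These give
$$M_m\mathbb P(E)\le2\Big[e^2\Big(\frac1m+\frac1\nu\Big)\log D\Big]^{\nu/2}.$$

In both cases $M_m\mathbb P(E)=O(1/D)$, uniformly in $m$. Inserting this in (16) completes the proof. ∎
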